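# How much transitional information survives in a pitch histogram? Identifiability and optimal rates for Markov chains observed without order

Claude

*Autonomous unpublished manuscript*

Music genres can be classified from pitch transitions, or from pitch histograms, which discard the order of the notes. We determine how much is lost in the second case. Each score is modeled as a stationary Markov chain of length $T$, with positive transition probabilities on a fixed set of $M\ge3$ pitches. First, the histogram distribution at any single length $T\ge9$ determines almost every transition matrix up to time reversal. For $T\ge\max(M+3,9)$, we describe all pairs of matrices with the same histogram distribution, and this threshold is sharp up to an additive constant. Second, separating any other fixed pair takes of order $T^r$ independent histograms as $T\to\infty$. Here $r\le M-2$ is an explicit integer, and $r=M-2$ occurs for every $M\ge6$. Third, we find the minimax squared error for estimating the matrix up to reversal from $n\ge T$ histograms, for large $T$ and under a margin condition. It is of order $T/n$ away from reversibility, and $(T/n)^{1/2}$ when nearly reversible chains are included. Ordered scores give $1/(nT)$.

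Keywords and phrases: Bag of words, Identifiability, Markov chain, Minimax rate, Music genre classification, Principal minors.

## 1. INTRODUCTION

A large music collection is usually summarized before it is classified. A standard summary is the pitch histogram, which counts how often each pitch occurs in a score [14]. It is the musical analogue of the bag-of-words representation of a text. A melody, however, depends on the order of its notes.

For this reason, Ren, Wang and Wang [12] proposed the sequential naïve Bayes (SNB) method, which models the pitches of each genre by a Markov chain. They observed that pitch pairs vary more across genres than single pitches do, and credited the accuracy of SNB to this transitional information. This leaves a basic question open. A histogram records no transition, but its fluctuations from score to score depend on the transition probabilities. How much transitional information is really lost with the order, and how much data would make up for the loss?

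The same problem has arisen in other fields. Rabbat, Figueiredo and Nowak [11] infer networks from shuffled paths, and Zhu et al. [16] fit bigram models to bags of words. Both develop EM algorithms. To our knowledge, neither the identifiable part of the model nor the optimal rates have been determined. Estimation from aggregate data [2, 10] is a different problem, because there the counts are taken across individuals and time is still observed.

In this work, we answer the question for stationary chains with positive transition probabilities on a fixed state space. At the population level, almost every chain loses only the direction of time, and for $T\ge\max(M+3,9)$ we characterize all exceptions. The statistical loss is nevertheless large. For long scores from irreversible chains satisfying a margin condition, the order is worth a factor $T^2$ in sample size. Some pairs of genres need of order $T^{M-2}$ histograms to be separated, although one ordered score separates them with exponentially small error.

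Several of our tools come from earlier work. Determinantal generating functions for occupation counts are classical [5, 8]. Matrices with equal principal minors were studied by Loewy [9] and characterized by Chatterjee et al. [3], whose theorem we use. Principal minors also underlie the learning of determinantal processes [15]. The idea that the first unmatched moment sets the sample size is familiar from multi-reference alignment [1]. Our main steps are to recover principal minors from a *single* length $T$, and to find the power of $T$ at which each minor of the Green matrix becomes visible.

Section 2 gives the model and the three theorems. Section 3 constructs examples, including the extremal ones, and Section 4 discusses open questions. The remaining proofs are in the appendices.

## 2. THE METHODOLOGY

### 2.1 Model and notations

Let $\mathcal X=\{1,\dots,M\}$ be the pitch space, with $M\ge3$ fixed. A score $(X_1,\dots,X_T)$ from a given genre is a Markov chain with transition matrix $\Omega=(\omega_{xy})$. Beats can be treated in the same way. We impose the following condition throughout.

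(C1) Every $\omega_{xy}$ is positive, and $X_1$ follows the stationary distribution $\mu$ of $\Omega$.

Positivity is also assumed in [12], whereas stationarity is an additional restriction. The histogram $N$ has entries $N_x=\sum_t I(X_t=x)$, and its law is denoted by $\mathcal L_T(\Omega)$. The time reversal $\Omega^*=(\mu_y\omega_{yx}/\mu_x)$ has the same histogram law. A prime marks the quantities belonging to a second matrix $\Omega'$.

Let $\mathbf 1$ be the vector of ones, and define
$$L=\Omega\,\mathrm{diag}(\mu)^{-1},\qquad G=(I-\Omega+\mathbf 1\mu^\top)^{-1}\mathrm{diag}(\mu)^{-1}.$$
Both satisfy $A\mu=A^\top\mu=\mathbf 1$, and time reversal transposes both. We call $G$ the Green matrix. The mean time to reach $y$ from $x$ is $G_{yy}-G_{xy}$ [7].

For a matrix $A$ and $S\subset\mathcal X$, let $A_S$ be the principal submatrix. Write $\det_SA=\det A_S$ and $\mathrm{cof}_SA=\mathbf 1^\top\mathrm{adj}(A_S)\mathbf 1$. Then $-\mathrm{cof}_SA$ is the determinant of $A_S$ bordered by a row and a column of ones, with a zero in the corner. Hence it is unchanged when a matrix $f\mathbf 1^\top+\mathbf 1g^\top$ is added to $A$.

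With $W=\mathrm{diag}(w)$ and $w^S=\prod_{x\in S}w_x$, put
$$D_A(w)=\det(I-AW)=\sum_S(-1)^{|S|}(\det\nolimits_SA)\,w^S,$$
$$R_A(w)=\sum_{S\ne\emptyset}(-1)^{|S|-1}(\mathrm{cof}_SA)\,w^S.$$
These polynomials are multi-affine, that is, of degree at most one in each variable. Applying the matrix determinant lemma to $A-\mathbf 1\mathbf 1^\top$ gives
$$\Phi_A(w):=\mathbf 1^\top W(I-AW)^{-1}\mathbf 1=R_A(w)/D_A(w).\tag{2.1}$$
Let $[\cdot]_k$ denote the homogeneous part of degree $k$ of a power series. Summing over all scores, we obtain
$$[\Phi_L]_T=E\prod_xz_x^{N_x},\qquad\text{where }w_x=\mu_xz_x.\tag{2.2}$$

### 2.2 Identifiability

Call $S\subset\mathcal X$ a *module* if, for each $y\notin S$, neither $L_{xy}$ nor $L_{yx}$ depends on $x\in S$. The chain then enters $S$ in proportion to $\mu$, and leaves every pitch of $S$ in the same way.

To *reverse* the module is to transpose $L_S$ and keep the other entries of $L$. The $\mu$-weighted row sums of $L_S$ are constant, as are its $\mu$-weighted column sums, and averaging shows that the two constants agree. Reversal therefore gives a positive transition matrix with the same $\mu$. Reversing $S=\mathcal X$ gives $\Omega^*$. We write $\Omega\sim\Omega'$ if a sequence of module reversals leads from $\Omega$ to $\Omega'$.

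**Theorem 2.1.** *Let $\Omega$ and $\Omega'$ satisfy (C1), and suppose that $\mathcal L_T(\Omega)=\mathcal L_T(\Omega')$ for one value of $T$.*

*(i) If $T\ge6$, then $\mu=\mu'$, and for all $x,y$,*
$$\{\mu_x\omega_{xy},\ \mu_y\omega_{yx}\}=\{\mu_x\omega'_{xy},\ \mu_y\omega'_{yx}\}.$$

*(ii) If $T\ge9$ and each row of $L-L^\top$ has distinct entries, then $\Omega'\in\{\Omega,\Omega^*\}$. The row condition holds for Lebesgue almost every $\Omega$.*

*(iii) If $T\ge\max(M+3,9)$, then $\Omega\sim\Omega'$.*

*Conversely, $\Omega\sim\Omega'$ implies equal histogram laws at every length. For $M\ge6$, there are matrices $\Omega\not\sim\Omega'$ satisfying (C1) whose laws agree for all $T\le M-2$.*

The proof is given in Appendix A. By part (i), histograms of six notes determine a reversible chain completely, however many pitches there are.

### 2.3 Music genre classification

Consider two equally likely genres with known matrices $\Omega$ and $\Omega'$. Let $H_T^2=\sum_\nu\{p(\nu)^{1/2}-p'(\nu)^{1/2}\}^2$, where $p$ and $p'$ are their histogram laws. Suppose that we observe independent histograms from one of the genres. The number needed to name that genre with error at most $1/4$ is of order $H_T^{-2}$, by the standard Hellinger inequalities [13].

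If $\mu\ne\mu'$, put $r=0$. Otherwise define, with $\min\emptyset=\infty$,
$$j=\min\{|S|:\mathrm{cof}_SG\ne\mathrm{cof}_SG'\},\qquad i=\min\{|S|:\det\nolimits_SG\ne\det\nolimits_SG'\},$$
and put $r=\min(j-2,\,i)$.

**Theorem 2.2.** *Fix $\Omega$ and $\Omega'$ satisfying (C1). Then $r=\infty$ if and only if $\Omega\sim\Omega'$. Otherwise $0\le r\le M-2$, and*
$$H_T^2\asymp T^{-r}\qquad(T\to\infty),$$
*with constants depending on the pair. For every $M\ge6$, there is a pair with $r=M-2$. This pair can be chosen so that $\mu_x\omega_{xy}+\mu_y\omega_{yx}$ differs between the genres for some $x\ne y$.*

The proof is given in Appendix B. When $r\ge1$, the best classifier based on one histogram has error tending to $1/2$. In contrast, SNB with the true parameters has exponentially small error whenever $\Omega\ne\Omega'$, because the matrix $(\sqrt{\omega_{xy}\omega'_{xy}})$ has spectral radius less than one.

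The last assertion also limits estimation. The frequency with which two pitches are adjacent is identifiable by Theorem 2.1(i). Yet for $M\ge6$ and $T\to\infty$, no estimator of these frequencies based on $O(T^{M-2})$ histograms is consistent at every $\Omega$.

### 2.4 Estimation of the transition probabilities

For typical chains, far fewer histograms suffice. Put $A=(G-G^\top)/2$ and
$$c_{xy}=G_{xx}+G_{yy}-G_{xy}-G_{yx},\qquad a_{xyz}=A_{xy}+A_{yz}+A_{zx}.$$
Here $c_{xy}$ is the mean commute time between $x$ and $y$. The number $2|a_{xyz}|$ is the difference between the mean times of the two round trips through $x,y,z$. The array $a$ vanishes exactly when the chain is reversible (cf. [4]).

Let $\|\cdot\|$ denote the largest absolute entry. Because of modules, some restriction is needed to estimate $\Omega$ up to time reversal. We use the following margin condition.

(C2) $|a_{xyz}-a_{xyw}|\ge\gamma\|a\|$ whenever $x,y,z$ are distinct and $w\ne z$.

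Taking $w=x$ gives $|a_{xyz}|\ge\gamma\|a\|$. Each difference in (C2) is a nonzero linear functional of $a$, so almost every chain satisfies (C2) for some $\gamma>0$. All reversible chains, and all chains with $M=3$, satisfy it with $\gamma=1$.

Let $\mathcal P_\delta$ be the set of transition matrices with entries at least $\delta$. Let $\mathcal C(\alpha)$ consist of those that satisfy (C2) and $\|a\|\ge\alpha$. Let $\kappa_k(\Omega)$ be the $k$th cumulant tensor of $N$. From $n$ independent histograms, compute the sample mean $\widehat\kappa_1$ and the sample central moments $\widehat\kappa_2,\widehat\kappa_3$. Our estimator is
$$\widehat\Omega\in\arg\min_{\Omega\in\mathcal P_\delta}\sum_{k=1}^3\|\widehat\kappa_k-\kappa_k(\Omega)\|.\tag{2.3}$$

**Theorem 2.3.** *Assume (C1). Fix $0<\delta<1/M$ and $0<\gamma\le\gamma_0$, where $\gamma_0>0$ depends only on $M$. There are $\alpha_0>0$ and $T_0$ such that, for all $n\ge1$, $T\ge T_0$ and $0\le\alpha\le\alpha_0$,*
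$$\inf_{\widetilde\Omega}\sup_{\Omega\in\mathcal C(\alpha)}E\min\big\{\|\widetilde\Omega-\Omega\|^2,\|\widetilde\Omega-\Omega^*\|^2\big\}\asymp\min\Big\{1,\ \sqrt{\frac Tn},\ \frac{T}{n\alpha^2}\Big\}.$$
*The infimum is over all estimators based on $n$ independent histograms, and (2.3) attains the rate. All constants depend only on $(M,\delta,\gamma)$.*

The proof is given in Appendix C. With ordered scores, the empirical transition matrix has mean squared error of order $1/(nT)$. Longer scores therefore help when the order is kept and hurt when it is discarded. For fixed $\alpha>0$ and $n\ge T$, the two risks differ by a factor of order $T^2$.

## 3. ANALYTICAL STUDIES

### 3.1 Two small examples

Place three pitches on a circle. In the first genre, the notes are independent and uniform. In the second, the melody stays, moves up or moves down with probabilities $(5,6,2)/13$. Both genres have uniform $\mu$, and all their commute times equal $6$. The values of $|a_{123}|$ are $0$ and $3/2$. By (C.1) below, $r=1$, so of order $T$ histograms are needed to separate them.

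Next, divide six pitches into two triads. From any pitch, the melody moves to each pitch of the other triad with probability $1/6$. Within its own triad it stays, moves up or moves down cyclically with probabilities $(2,3,1)/12$. Each triad is a module. Reversing only one of them gives a genre that is neither $\Omega$ nor $\Omega^*$, but has the same histogram law at every length.

### 3.2 The hardest pairs of genres

Let $M\ge6$, let $\mu$ be uniform, and split $\mathcal X$ into two blocks of size at least three. We define a block diagonal matrix $B$. In a block with vertices numbered $1,\dots,m$, put
$$B_{x,x+1}=B_{x+1,x}=1\ \ (x\le m-3),\qquad B_{m-2,m-1}=B_{m-1,m}=B_{m,m-2}=1.$$
All other off-diagonal entries are zero. Each block is thus an undirected path ending in a directed triangle.

Let $f$ be the indicator of the two vertices numbered $1$, and put $\Gamma=B+f\mathbf 1^\top+\mathbf 1f^\top$. Each row sum of $\Gamma$ equals the corresponding column sum, so we can choose the diagonal of $B$ to make them all zero. Define $\Gamma'$ by transposing the first block of $B$. Its row and column sums are also zero.

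Transposing a block preserves $D_B$ and $\Phi_B$, and hence $R_B$. Therefore $R_\Gamma=R_{\Gamma'}$. Put $X=W(I-BW)^{-1}$. The determinant lemma gives
$$D_\Gamma=D_B\big\{(1-\mathbf 1^\top Xf)(1-f^\top X\mathbf 1)-(\mathbf 1^\top X\mathbf 1)(f^\top Xf)\big\}.$$
Let $p_l$ and $q_l$ be the contributions of block $l$ to $\mathbf 1^\top Xf$ and $f^\top X\mathbf 1$. The transposition exchanges $p_1$ and $q_1$, so
$$D_{\Gamma'}-D_\Gamma=D_B\,(q_1-p_1)(q_2-p_2).$$
The series $q_l-p_l$ compares each walk from vertex $1$ with its reversal. Its lowest part is $w_1\cdots w_{m-2}(w_{m-1}-w_m)$, of degree $m-1$. Thus $\Gamma$ and $\Gamma'$ have the same cofactor sums, and their principal minors first differ at size $M-2$. We use this fact twice, with a small fixed $\epsilon>0$.

First, take $L=\mathbf 1\mathbf 1^\top+\epsilon\Gamma$, and define $L'$ likewise. These give positive doubly stochastic matrices. We have $R_L=R_{L'}$, and $D_L-D_{L'}$ has lowest degree $M-2$. By (2.1) and (2.2), the histogram laws agree for $T\le M-2$ and differ at $T=M-1$.

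Second, take $G=MI+\epsilon\Gamma$, and define $G'$ likewise. Then $\Omega=I+\mathbf 1\mu^\top-MG^{-1}$ is positive and doubly stochastic, with Green matrix $G$. We have $\det_SG=\sum_{S'\subset S}M^{|S\setminus S'|}\det_{S'}(\epsilon\Gamma)$, and the same expansion holds for cofactor sums. Hence this pair has $j=\infty$ and $r=i=M-2$.

## 4. CONCLUDING REMARKS

For positive stationary chains, we have determined which transitional information survives in pitch histograms and how many histograms are needed to use it. Three questions remain. First, our constants depend on $M$, and sharp rates for a growing state space would be needed to treat chords. Second, zero transition probabilities and nonstationary starts are not covered. Last, without (C2), Theorem 2.2 gives a lower bound for estimating the identifiable pair frequencies, but we do not know the uniform minimax rate.

## APPENDIX A. PROOF OF THEOREM 2.1

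Since $EN=T\mu$, we have $\mu=\mu'$. Since $P(N_x=T)=\mu_x\omega_{xx}^{T-1}$, we also have $L_{xx}=L'_{xx}$. Call $S$ *matched* if $\det_SL=\det_SL'$ and $\mathrm{cof}_SL=\mathrm{cof}_SL'$. All singletons are matched.

**Lemma A.1.** *Suppose that $s=|S|\ge2$ and that all proper subsets of $S$ are matched. If $T\ge3s$, or if $s\ge4$ and $T\ge s+3$, then $S$ is matched.*

*Proof.* Set $w_x=0$ for $x\notin S$, and drop the subscript $L$. Then $D'=D+\beta w^S$ and $R'=R+\chi_0w^S$ for some constants $\beta,\chi_0$. With $Q=1/D'$, we have $\Phi'-\Phi=w^SQ(\chi_0-\beta\Phi)$. By (2.2),
$$[Q(\chi_0-\beta\Phi)]_m=0,\qquad m=T-s.$$

Consider any relation of the form
$$[Q^p(\chi-\beta\Phi)]_l=0,\qquad p\ge1,\ l\ge0,\tag{A.1}$$
where $\chi$ is a constant. On the $w_x$-axis, $Q=1/(1-L_{xx}w_x)$ and $\Phi=w_xQ$. Comparing binomial coefficients in (A.1) yields
$$\chi=\frac{\beta l}{pL_{xx}}\qquad\text{for every }x\in S.\tag{A.2}$$
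If $\beta=0$, then $\chi_0=0$ and we are done. Assume therefore that $\beta\ne0$. By (A.2) with $(p,l)=(1,m)$, all $L_{xx}$ with $x\in S$ have a common value $k$.

Let $\mathsf E=\sum_xw_x\,\partial/\partial w_x$, and put $U=-\mathsf ED/k-R$. We have
$$l[Q^p]_l=-p[Q^{p+1}\mathsf ED']_l,\qquad \Phi=Q(R+\beta w^S\Phi).$$
With these identities and (A.2), every relation (A.1) implies
$$\big[Q^{p+1}\{U-\beta w^S(s/k+\Phi)\}\big]_l=0.\tag{A.3}$$

The polynomial $U$ is multi-affine and has no constant term. We claim that its coefficient $U_{S'}$ vanishes for every proper subset $S'$ of $S$ with $|S'|\le m$. Otherwise take a minimal counterexample, and restrict (A.3) with $(p,l)=(1,m)$ to its variables. This gives $U_{S'}w^{S'}[Q^2]_{m-|S'|}=0$. The last factor is nonzero on a coordinate axis, which is a contradiction. In terms of minors, the claim says that
$$|S'|\det\nolimits_{S'}L=k\,\mathrm{cof}_{S'}L.\tag{A.4}$$

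(Case 1. $T\ge3s$) The claim covers all proper subsets, so $U=U_Sw^S$. Put $\chi_1=U_S-\beta s/k$. Then (A.3) with $(p,l)=(1,m)$ reads
$$[Q^2(\chi_1-\beta\Phi)]_{m-s}=0.$$
This is again of the form (A.1). A second use of (A.3) gives $[Q^3(\chi_1-\beta\Phi)]_{m-2s}=0$, where $m-2s\ge0$. Applying (A.2) to both relations, we find $(m-s)/2=(m-2s)/3$. This means $T=0$, a contradiction.

(Case 2. $s\ge4$ and $m\ge3$) Now (A.4) holds for all pairs and triples in $S$. It holds for $L'$ as well, because these sets are matched. For a pair it says $k/L_{xy}+k/L_{yx}=2$. Thus $L_{xy}=k/(1+e_{xy})$, with $e$ antisymmetric and $|e_{xy}|<1$. Since $L_{xy}L_{yx}=L'_{xy}L'_{yx}$, we have $|e'_{xy}|=|e_{xy}|$.

For a triple, write $(e_1,e_2,e_3)=(e_{xy},e_{yz},e_{zx})$, $\sigma=e_1+e_2+e_3$ and $C_\pm=\prod_l(1\pm e_l)^{-1}$. After the pair terms cancel, (A.4) becomes
$$3(C_++C_-)=C_+(3+\sigma)+C_-(3-\sigma).$$
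So $\sigma=0$ or $C_+=C_-$. Equivalently,
$$\sigma\in\{0,\,-e_1e_2e_3\}.\tag{A.5}$$

Suppose that $e'$ is neither $e$ nor $-e$ on this triple. Condition (A.5) is invariant under an overall sign change, so we may assume that $e'=(-e_1,e_2,e_3)$ with $e_1\ne0$. Then
$$2|e_1|=|\sigma-\sigma'|\le2|e_1e_2e_3|<2|e_1|,$$
which is impossible. Hence the sign $e'/e$ is the same on any two nonzero edges that share a vertex. By (A.5), no triple has exactly one nonzero edge, so any two disjoint nonzero edges are joined by a third. The sign is therefore constant on $S$. It follows that $L'_S$ equals $L_S$ or $L_S^\top$, which contradicts $\beta\ne0$. ∎

*Part (i).* For $T\ge6$, all pairs are matched. This determines the sum and the product of $L_{xy}$ and $L_{yx}$. Multiplying these two entries by $\mu_x\mu_y$ gives the assertion.

*Part (ii).* Put $\Delta=(L-L^\top)/2$. By part (i), the symmetric parts of $L$ and $L'$ agree, and $\Delta'_{xy}=\pm\Delta_{xy}$. For $T\ge9$, all triples are matched. Apart from terms determined by pairs, $\mathrm{cof}_{\{x,y,z\}}L$ equals
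$$2(\Delta_{xy}\Delta_{yz}+\Delta_{yz}\Delta_{zx}+\Delta_{zx}\Delta_{xy}).$$
If the sign on $xy$ differed from the other two signs, this would change by $-4\Delta_{xy}(\Delta_{zx}-\Delta_{zy})$. That is nonzero by the row condition. Hence all signs agree, and $L'\in\{L,L^\top\}$.

For $x\ne y$, the difference $\Delta_{zx}-\Delta_{zy}$ is a rational function of $\Omega$. It is not identically zero, as one sees by adding a small circulation around a triangle to the uniform matrix. So the row condition holds almost everywhere.

*Part (iii) and the converse.* We use the main theorem of [3]. Two irreducible matrices have the same principal minors if and only if they are connected by a sequence of diagonal similarities, transpositions and cut-transposes
$$\begin{pmatrix}B_1&pq^\top\\uv^\top&B_2\end{pmatrix}\longmapsto\begin{pmatrix}B_1&pu^\top\\qv^\top&B_2^\top\end{pmatrix}.$$
Here $p,q,u,v$ are vectors, and the blocks come from a partition of the indices into two sets of size at least two.

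Apply this to the irreducible matrix $\overline L=\begin{pmatrix}0&\mathbf 1^\top\\\mathbf 1&L\end{pmatrix}$. Up to sign, its nontrivial principal minors are the numbers $\det_SL$ and $\mathrm{cof}_SL$. For $T\ge\max(M+3,9)$, Lemma A.1 and induction show that they all agree with those of $\overline{L'}$.

Consider a partition, and let $S$ be the side not containing the border index. Because the border consists of ones, both off-diagonal blocks have rank one exactly when $S$ is a module. Taking $q=u=\mathbf 1$, the cut-transpose on $S$ is the module reversal. The cut-transpose on the other side is this reversal followed by a transposition. Rescaling the factors, or first applying a diagonal similarity, changes the outcome only by a diagonal similarity.

Thus $\overline{L'}$ is diagonally similar to a matrix obtained from $\overline L$ by module reversals. Both have a border of ones, so they are equal. This proves (iii). Conversely, module reversals preserve the principal minors of $\overline L$, and hence preserve $\Phi_L$ and every histogram law. The last assertion follows from the first pair in Section 3.2. ∎

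## APPENDIX B. PROOF OF THEOREM 2.2

(Step 1. Spectral expansion) Put $d=M-1$, and identify a histogram with its first $d$ coordinates. For $\zeta\in\mathbb C^d$, set $\zeta_M=0$ and $e^\zeta=\mathrm{diag}(e^{\zeta_x})$. Then
$$F_T(\zeta):=Ee^{\zeta\cdot N}=\mu^\top e^\zeta(\Omega e^\zeta)^{T-1}\mathbf 1.$$
The eigenvalue $1$ of $\Omega$ is simple, and all other eigenvalues have smaller modulus. Analytic perturbation (see, e.g., [6]) gives, near $\zeta=0$,
$$F_T(\zeta)=e^{T\psi(\zeta)+b(\zeta)}+O(\rho^T),\qquad\rho<1.\tag{B.1}$$
Here $\psi$ and $b$ are analytic, $\psi(0)=b(0)=0$ and $\nabla\psi(0)=\mu$. The asymptotic covariance $\Sigma=\nabla^2\psi(0)$ is positive definite. Indeed, a function with zero asymptotic variance has the same average around every cycle, and the self-loops force it to be constant.

Write $\mathrm i$ for the imaginary unit. For $s\in[-\pi,\pi]^d\setminus\{0\}$, the matrix $\Omega e^{\mathrm is}$ has spectral radius less than one. This follows from Wielandt's theorem, since the diagonal of $\Omega$ is positive. Hence, for each $s_0>0$, there is $\rho<1$ such that
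$$F_T(\theta+\mathrm is)=O(\rho^T)\quad\text{for }|s|\ge s_0\text{ and all small real }\theta.\tag{B.2}$$
By continuity of the resolvent, (B.1) and (B.2) hold uniformly as $(\mu,\Omega)$ varies in a small complex neighborhood. There $\psi$ and $b$ are jointly analytic.

Put $\xi=(N-T\mu)/\sqrt T$. By (B.1), $Ee^{\theta\cdot\xi}\to e^{\theta^\top\Sigma\theta/2}$ for every real $\theta$. So all moments of $\xi$ are bounded, and
$$P(|\xi|>T^{1/8})\le C\exp(-T^{1/8}).\tag{B.3}$$

(Step 2. Reduction to the Green matrix) Let $\tau=\det(I-\Omega+\mathbf 1\mu^\top)$ and $v_x=\mu_xu_x$. The definition of $G$, the determinant lemma and $\mu^\top G=\mathbf 1^\top$ give
$$\begin{aligned}\det\{I-\Omega+\mathbf 1\mu^\top-\mathrm{diag}(u)\}&=\tau D_G(v),\\ \det\{I-\Omega-\mathrm{diag}(u)\}&=-\tau R_G(v).\end{aligned}\tag{B.4}$$
Take $u_x=1-e^{\lambda-\zeta_x}$. The ratio of these determinants is $1+\Phi_L(w)$ at $w_x=\mu_xe^{\zeta_x-\lambda}$. Hence
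$$1+\sum_{T\ge1}F_T(\zeta)e^{-\lambda T}=-D_G(v)/R_G(v).\tag{B.5}$$
By (B.1), the left side continues meromorphically, with a pole at $\lambda=\psi(\zeta)$ of residue $e^{b(\zeta)}$. At the origin, $D_G=1$ and $\partial_\lambda R_G=-1$. Therefore
$$R_G(v)=0\quad\text{and}\quad e^{b}=-D_G(v)/\partial_\lambda R_G(v)\qquad\text{at }\lambda=\psi(\zeta).\tag{B.6}$$

At this value of $\lambda$, we have $v=\ell(\zeta)+O(|\zeta|^2)$, where $\ell_x(\zeta)=\mu_x(\zeta_x-\mu\cdot\zeta)$. The map $\ell$ is a linear isomorphism onto the hyperplane $\sum_xv_x=0$. Solving (B.6) degree by degree, we obtain
$$[\psi]_k=[R_G]_k\circ\ell+\Psi_k,\qquad k\ge2,\tag{B.7}$$
where $\Psi_k$ is a polynomial in $\zeta$, $\mu$ and the coefficients of $R_G$ of degree less than $k$.

A nonzero homogeneous multi-affine polynomial of degree at least two cannot vanish on this hyperplane. Otherwise it would be divisible by $\sum_xv_x$, and the quotient would have degree zero in every variable.

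Suppose that $\mu=\mu'$. By (B.7) and the preceding remark, $\psi'-\psi$ vanishes to order exactly $j$. If $j\ge3$, the commute times agree. The identity
$$\tfrac12(G+G^\top)=\mathbf 1\mathbf 1^\top-\tfrac12(I-\mathbf 1\mu^\top)\,c\,(I-\mu\mathbf 1^\top)\tag{B.8}$$
then shows that the diagonals of $G$ and $G'$ agree, so $i\ge2$. The second equation in (B.6) gives
$$b'-b=[D_{G'}-D_G]_i\circ\ell+O(|\zeta|^{i+1}+|\zeta|^{j-1}),$$
where terms with an infinite index are omitted. Thus, whenever $1\le r<\infty$,
$$\psi'-\psi=O(|\zeta|^{r+2}),\qquad b'-b=O(|\zeta|^r).\tag{B.9}$$
Moreover, $h=[\psi'-\psi]_{r+2}+[b'-b]_r$ is a nonzero polynomial. Its first term is nonzero if $r=j-2$, and its second term is nonzero otherwise.

(Step 3. Lower bound) If $\mu\ne\mu'$, the law of large numbers gives $H_T^2\to2$. Otherwise take $\varphi=e^{\theta\cdot\xi}$. By the Cauchy–Schwarz inequality,
$$(E'\varphi-E\varphi)^2\le2H_T^2(E\varphi^2+E'\varphi^2)\le CH_T^2.$$
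If $r=0$, then $\Sigma\ne\Sigma'$, and the left side has a positive limit for some $\theta$. If $1\le r<\infty$, then (B.1) gives
$$E'\varphi-E\varphi=T^{-r/2}\{h(\theta)e^{\theta^\top\Sigma\theta/2}+o(1)\}.$$
Choosing $\theta$ with $h(\theta)\ne0$ proves $H_T^2\gtrsim T^{-r}$.

(Step 4. Upper bound) Only $r\ge1$ needs a proof. We state the main estimate in a form that also serves Appendix C.

**Lemma B.1.** *Let $\Omega$ satisfy (C1). Let $\Omega'$ be a fixed matrix satisfying (C1), or range over complex matrices sufficiently close to $\Omega$. Assume that $\mu'=\mu$ and that (B.9) holds uniformly, with $r\ge1$. Let $p(\nu)$ and $p'(\nu)$ be the coefficients of $e^{\zeta\cdot\nu}$ in $F_T$ and $F'_T$, and put $\xi=(\nu-T\mu)/\sqrt T$. For large $T$ and $|\xi|\le T^{1/8}$,*
$$|p'(\nu)/p(\nu)-1|\le CT^{-r/2}(1+|\xi|)^{r+2}.$$

*Proof.* Since $\Sigma$ is invertible, there is a real $\theta$ with $\nabla\psi(\theta)=\nu/T$ and $|\theta|\le C|\xi|/\sqrt T$. Put $\zeta=\theta+\mathrm is$ and $\Lambda=e^{T\psi(\theta)-\theta\cdot\nu}$. Fourier inversion gives
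$$p(\nu)=(2\pi)^{-d}\int_{[-\pi,\pi]^d}F_T(\zeta)e^{-\zeta\cdot\nu}\,ds,$$
and likewise for $p'$. For small $s_0$, there is $c_0>0$ such that
$$\mathrm{Re}\,\psi(\zeta)\le\psi(\theta)-2c_0|s|^2\qquad(|s|\le s_0).$$
As $\theta\to0$ uniformly in $\nu$, the remainder in (B.1) and the region in (B.2) contribute $O(\rho_1^T\Lambda)$ for some $\rho_1<1$. Rescaling $s$ by $\sqrt T$ and using dominated convergence, we obtain, uniformly in $\nu$,
$$p(\nu)=\Lambda(2\pi T)^{-d/2}\{(\det\Sigma)^{-1/2}+o(1)\}.$$

Let $Z=T(\psi'-\psi)+b'-b$, evaluated at $\zeta$. By (B.9), $|Z|\le C(T|\zeta|^{r+2}+|\zeta|^r)$. Since $T|\theta|^3$ is bounded, we also have $|Z|\le C+c_0T|s|^2$ when $s_0$ is small. The inequality $|e^Z-1|\le|Z|e^{|Z|}$ now yields
$$|p'(\nu)-p(\nu)|\le C\Lambda\int(T|\zeta|^{r+2}+|\zeta|^r)e^{-c_0T|s|^2}ds+C\rho_1^T\Lambda.$$
The right side is at most $C\Lambda T^{-(d+r)/2}(1+|\xi|)^{r+2}$, which proves the lemma. ∎

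On $|\xi|\le T^{1/8}$, bound $(\sqrt{p'}-\sqrt p)^2$ by $p\,(p'/p-1)^2$, and use the lemma with the moment bounds. Elsewhere, bound it by $p+p'$ and use (B.3). This gives $H_T^2\lesssim T^{-r}$.

(Step 5. The range of $r$) If $r=\infty$, then all histogram laws agree by (B.5), and $\Omega\sim\Omega'$ by Theorem 2.1. If $r<\infty$, Step 3 shows that $\Omega\not\sim\Omega'$.

If $j<\infty$, then $r\le j-2\le M-2$. Suppose that $j=\infty$, so that $R_G=R_{G'}$. In the second line of (B.4), the coefficient of degree $M$ gives $\tau=\tau'$. The coefficients of degrees $M-1$ and $M-2$ then give
$$\omega_{xx}=\omega'_{xx},\qquad\omega_{xy}\omega_{yx}=\omega'_{xy}\omega'_{yx}.$$
By the first line of (B.4), $D_G-D_{G'}$ has degree at most $M-2$. Hence $i\le M-2$ whenever $i$ is finite.

Finally, the second pair in Section 3.2 has $j=\infty$ and $i=M-2$. For this pair, a coefficient of degree $M-2$ in the first line of (B.4) differs. Thus some product $(\mu_y-\omega_{xy})(\mu_x-\omega_{yx})$ differs, and so does $\mu_x\omega_{xy}+\mu_y\omega_{yx}$. ∎

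## APPENDIX C. PROOF OF THEOREM 2.3

The array $a$ lies in the linear space $\mathcal A$ of alternating arrays whose values on the four oriented faces of any tetrahedron sum to zero. We have $A_{xy}=\sum_z\mu_za_{xyz}$. Together with (B.8), this shows that $(\mu,c,a)$ are analytic coordinates for positive transition matrices. They are bi-Lipschitz on compact sets, and time reversal is the map $a\mapsto-a$. Define
$$\varrho(\Omega,\Omega')=\|\mu-\mu'\|+\|c-c'\|+\|a-a'\|\,\|a+a'\|.$$

(Step 1. Recovering the signs) Let $a$ satisfy (C2), let $a'\in\mathcal A$, and put $e=\max|a_{xyz}^2-(a'_{xyz})^2|$. We claim that $\|a-a'\|\,\|a+a'\|\le Ce$.

If $\|a'\|\ge2\|a\|$, then $e\ge\frac34\|a'\|^2$, and the claim holds. Otherwise rescale so that $\|a\|=1$. The product is then at most $9$, so we may assume that $e<\gamma^2/2$. Each triple $t$ has a sign $\sigma_t$ with $|a'_t-\sigma_ta_t|\le e/\gamma$. Summing over the oriented faces of a tetrahedron gives $|\sum_t\sigma_ta_t|\le4e/\gamma<2\gamma$.

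If the four signs were not equal, this sum would have the form $\pm2a_{xyz}$ or $\pm2(a_{xyz}-a_{xyw})$, contradicting (C2). Any two triples are linked by a chain of tetrahedra, so all signs agree. The product is thus at most $3e/\gamma$, as claimed.

(Step 2. Inverting three cumulants) We have $\mathrm{cof}_{\{x,y\}}G=c_{xy}$. Subtracting row $z$ and column $z$ from the other rows and columns gives
$$\mathrm{cof}_{\{x,y,z\}}G=c_{xz}c_{yz}-\tfrac14(c_{xz}+c_{yz}-c_{xy})^2+a_{xyz}^2.\tag{C.1}$$
Restriction to the hyperplane in (B.7) is injective, and $\ell^{-1}$ is smooth in $\mu$. Applying (B.7) with $k=2$ and then $k=3$, we see that $\mu$, $c$ and the squares $a_{xyz}^2$ are Lipschitz functions of the first three derivatives of $\psi$ at zero, uniformly on $\mathcal P_\delta$. By Step 1, for $\Omega\in\mathcal C(0)$ and $\Omega'\in\mathcal P_\delta$,
$$\varrho(\Omega,\Omega')\le C\sum_{k=1}^3\|\nabla^k\psi(0)-\nabla^k\psi'(0)\|.\tag{C.2}$$

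We next replace these derivatives by the actual cumulants. Put $g=\kappa_k-T\nabla^k\psi(0)$, regarded as a function of $(\mu,c,a)$. By (B.1) and Cauchy's estimates, its derivatives up to order two are bounded on compact sets, uniformly in $T$. By reversal symmetry, $g$ is even in $a$. Multiplying by a smooth even cutoff that equals one on $\mathcal P_\delta$, we may assume that these properties hold on the whole coordinate space. Then $\|\nabla_ag\|\le C\|a\|$.

Choose the sign of $a'$ so that $\|a-a'\|\le\|a+a'\|$. Every point of the segment from $a$ to $a'$ then has norm at most $\|a+a'\|$. Hence $\|g(\Omega)-g(\Omega')\|\le C\varrho(\Omega,\Omega')$. Substituting this into (C.2) produces an error term $C\varrho/T$, which is absorbed for $T\ge T_0$. We obtain
$$\varrho(\Omega,\Omega')\le\frac CT\sum_{k=1}^3\|\kappa_k(\Omega)-\kappa_k(\Omega')\|.\tag{C.3}$$

(Step 3. Upper bound) The moments of $\xi$ are uniformly bounded on $\mathcal P_\delta$. Hence $E\|\widehat\kappa_k-\kappa_k\|^2\le CT^k/n$ for $k\le3$. By (2.3), (C.3) and the triangle inequality, $\varrho=\varrho(\Omega,\widehat\Omega)$ satisfies $E\varrho^2\le CT/n$.

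The smaller of $\|a\pm\widehat a\|$ is at most $\sqrt\varrho$. It is also at most $\varrho/\alpha$, because the larger is at least $\|a\|\ge\alpha$. Since $\varrho$ and $\alpha$ are bounded, the loss is at most $C\min(1,\varrho,\varrho^2/\alpha^2)$. Taking expectations proves the upper bound.

(Step 4. Lower bound) Choose $a^0\in\mathcal A$ with $\|a^0\|=1$ for which all differences in (C2) are nonzero. Let $\gamma_0$ be the smallest of their absolute values, and put $A^0_{xy}=M^{-1}\sum_za^0_{xyz}$. Let $\Omega_\epsilon$ have uniform $\mu$ and Green matrix $MI+\epsilon A^0$.

For a small $\epsilon_0\le1$ and real $|\epsilon|\le\epsilon_0$, we have $\Omega_\epsilon\in\mathcal C(|\epsilon|)$ and $\Omega_\epsilon^*=\Omega_{-\epsilon}$. Its histogram law $p_\epsilon$ is therefore even in $\epsilon$. We show that, for large $T$,
$$\sum_\nu\big(\sqrt{p_\epsilon(\nu)}-\sqrt{p_{\epsilon'}(\nu)}\big)^2\le\frac{C(\epsilon^2-\epsilon'^2)^2}{T},\qquad0\le\epsilon,\epsilon'\le\epsilon_0.\tag{C.4}$$

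The stationary law and the commute times do not depend on $\epsilon$. So (B.9) holds with $r=1$ for the pair $(\Omega_0,\Omega_\epsilon)$. By joint analyticity, it holds uniformly for complex $|\epsilon|\le2\epsilon_0$, after decreasing $\epsilon_0$ if necessary.

First let $|\xi|\le T^{1/8}$. By Lemma B.1, the even analytic function $p_\epsilon/p_0-1$ is bounded on this disc by $m_T=CT^{-1/2}(1+|\xi|)^3$. This is at most $1/2$ for large $T$. Cauchy's estimate in the variable $\epsilon^2$ gives
$$|p_\epsilon-p_{\epsilon'}|\le Cp_0m_T|\epsilon^2-\epsilon'^2|.$$
Since $p_\epsilon\ge p_0/2$, these histograms contribute at most the right side of (C.4).

For the other histograms, we differentiate $\log p_\epsilon(\nu)$ twice in $\epsilon$. The result is the conditional mean of the second derivative of the ordered log-likelihood, plus the conditional variance of its first derivative, both given $N=\nu$. It is thus $O(T^2)$. By evenness, the first derivative vanishes at zero. Hence $|\log(p_\epsilon/p_{\epsilon'})|\le CT^2|\epsilon^2-\epsilon'^2|$. Now use
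$$(\sqrt p-\sqrt q)^2\le(p+q)\log^2(p/q)$$
together with (B.3). This completes the proof of (C.4).

Finally, take $\alpha_0=\epsilon_0/2$, $\epsilon=\alpha$ and $\epsilon'=(\alpha^2+\eta)^{1/2}$, where $\eta=c_1\min(1,\sqrt{T/n})$. For small $c_1$, both matrices lie in $\mathcal C(\alpha)$. By (C.4), the laws of $n$ histograms under them are at squared Hellinger distance at most $1/2$. The sets $\{\Omega_{\pm\epsilon}\}$ and $\{\Omega_{\pm\epsilon'}\}$ are separated by a constant multiple of
$$\epsilon'-\epsilon\ge\frac{\eta}{2\alpha+\sqrt\eta}.$$
Le Cam's two-point inequality [13] bounds the minimax risk below by a constant multiple of $\min(\eta,\eta^2/\alpha^2)$. This is the asserted rate. ∎

## REFERENCES

[1] Bandeira, A. S., Niles-Weed, J., and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning*, 2:25–75.

[2] Bernstein, G. and Sheldon, D. (2016). Consistently estimating Markov chains with noisy aggregate data. arXiv:1604.04182.

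[3] Chatterjee, A., Ghosh, S., Gurjar, R., and Raj, R. (2025). Characterizing and testing principal minor equivalence of matrices. In *Proceedings of the 57th ACM Symposium on Theory of Computing*.

[4] Coppersmith, D., Tetali, P., and Winkler, P. (1993). Collisions among random walks on a graph. *SIAM Journal on Discrete Mathematics*, 6:363–374.

[5] Good, I. J. (1961). The frequency count of a Markov chain and the transition to continuous time. *Annals of Mathematical Statistics*, 32:41–48.

[6] Hennion, H. and Hervé, L. (2001). *Limit Theorems for Markov Chains and Stochastic Properties of Dynamical Systems by Quasi-Compactness*. Springer.

[7] Kemeny, J. G. and Snell, J. L. (1960). *Finite Markov Chains*. Van Nostrand.

[8] Le Jan, Y. (2011). *Markov Paths, Loops and Fields*. Springer.

[9] Loewy, R. (1986). Principal minors and diagonal similarity of matrices. *Linear Algebra and its Applications*, 78:23–64.

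[10] Mascherpa, M., Ringh, A., Taghvaei, A., and Karlsson, J. (2025). A convex approach for Markov chain estimation from aggregate data via inverse optimal transport. arXiv:2511.16458.

[11] Rabbat, M. G., Figueiredo, M. A. T., and Nowak, R. D. (2008). Network inference from co-occurrences. *IEEE Transactions on Information Theory*, 54:4053–4068.

[12] Ren, T., Wang, F., and Wang, H. (2020). A sequential naïve Bayes method for music genre classification based on transitional information from pitch and beat. *Statistics and Its Interface*, 13:361–371.

[13] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[14] Tzanetakis, G., Ermolinskyi, A., and Cook, P. (2003). Pitch histograms in audio and symbolic music information retrieval. *Journal of New Music Research*, 32:143–152.

[15] Urschel, J., Brunel, V.-E., Moitra, A., and Rigollet, P. (2017). Learning determinantal point processes with moments and cycles. In *Proceedings of the 34th International Conference on Machine Learning*.

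[16] Zhu, X., Goldberg, A. B., Rabbat, M., and Nowak, R. (2008). Learning bigrams from unigrams. In *Proceedings of ACL-08: HLT*.
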